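# A short proof of the operator correspondence for tail dependence functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Siburg and Strothmann that bivariate subdistribution functions correspond one-to-one to doubly substochastic operators on $L^1(\mathbb R_+)+L^\infty(\mathbb R_+)$, and tail dependence functions to those operators which commute with dilations. As in their work, the operators are required to respect bounded monotone limits. The argument rests on one integral identity, which also turns the Markov product into composition. Finally, an explicit eigenfunction yields their description of iterates and idempotents in the bivariate case, together with a geometric rate of convergence.

## 1. Introduction

How strongly two risks are linked in their extremes can be read off from their copula $C$ near the origin. The relevant object is the lower tail dependence function

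$$\Lambda(x,y)=\lim_{s\searrow0}\frac{C(sx,sy)}{s},\qquad x,y\ge0,$$

whenever this limit exists. Siburg and Strothmann (2021) carried the Markov product of Darsow et al. (1992) over from copulas to such functions. Their main result, Theorem 6.6, identifies bivariate subdistribution functions with doubly substochastic operators, and tail dependence functions with the equivariant ones. Their Theorem 6.7 shows that products become compositions, and their Theorem 5.1 determines the limits of iterated products. We prove all three statements in full, without using any of their intermediate results.

On the unit interval, the representation of a doubly stochastic operator as the derivative of an integral appears in Ryff (1963), and its formulation for copulas is due to Olsen et al. (1996). Brown (1966) described such operators through doubly stochastic measures. Siburg and Strothmann follow Olsen et al.: they define the operator by differentiation and then verify its properties one at a time. We keep their two maps and their uniqueness argument but, in the spirit of Brown, characterize the operator by its integrals.

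This removes several steps. One application of monotone convergence extends the operator from bounded functions to the whole space and proves its continuity along monotone sequences. It replaces a two-stage approximation argument, and it supplies the absolute continuity which the original proof uses for integrable functions but verifies only for bounded ones. Injectivity then replaces the calculation of the second composition of the two maps, and one conjugation gives both directions of the equivariance statement.

For the iterates, we take a different route altogether. The original proof combines Hardy's lemma, a dominating family of examples, a two-index recurrence and the law of large numbers. We observe instead that $t^{-1/2}$ is an eigenfunction of the associated operator. This test function is classical for homogeneous kernels, see Schur (1911) and Chapter IX of Hardy et al. (1952). There is also a probabilistic counterpart: extremes of regularly varying Markov chains and trees are described by products of independent factors, see Janßen and Segers (2014) and Proposition 2.4 of Hu et al. (2022). In that language, our estimate corresponds to a moment bound of order $1/2$.

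Section 2 fixes the definitions. Section 3 proves the correspondence, and Section 4 applies it to iterates and idempotents.

## 2. Notation and preliminaries

Let $\mathbb R_+=[0,\infty)$, let $L^p=L^p(\mathbb R_+)$ be the real Lebesgue spaces, and put $X=L^1+L^\infty$. Relations between elements of $X$ are meant almost everywhere. Every $f\in X$ is locally integrable, and its positive and negative parts $f^\pm$ lie in $X$. We write $\Lambda^+(x,y)=\min\{x,y\}$.

**Definition 2.1.** A (bivariate) *subdistribution function* is a function $F:\mathbb R_+^2\to\mathbb R$ such that

1. $0\le F\le\Lambda^+$;
2. $V_F([a,b]\times[c,d]):=F(b,d)-F(a,d)-F(b,c)+F(a,c)\ge0$ for all rectangles in $\mathbb R_+^2$;
3. $|F(x,y)-F(x',y')|\le|x-x'|+|y-y'|$.

It is *homogeneous* if $F(sx,sy)=sF(x,y)$ for all $s>0$ and $x,y\ge0$.

By Propositions 4 and 6 of Jaworski (2006), the bivariate tail dependence functions are exactly the homogeneous subdistribution functions. We need this fact only to phrase the results in terms of tail dependence.

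**Definition 2.2.** The *Markov product* of two subdistribution functions is

$$(F*G)(x,y)=\int_0^\infty\partial_2F(x,t)\,\partial_1G(t,y)\,dt .$$

**Definition 2.3.** A linear map $T:X\to X$ is *doubly substochastic* if

- **(S1)** $f\ge0$ implies $Tf\ge0$;
- **(S2)** for $p\in\{1,\infty\}$ and $f\in L^p$, we have $Tf\in L^p$ and $\|Tf\|_p\le\|f\|_p$;
- **(S3)** $Tf=\sup_nTf_n$ whenever $f_n\in L^1\cap L^\infty$ and $f_n\nearrow f\in L^\infty$.

It is *equivariant* if it commutes with the dilations $D_sf(t)=f(t/s)$ for all $s>0$.

These are the definitions of Siburg and Strothmann (2021). Our tools are the monotone convergence theorem, the density of step functions in $L^1$, and the fundamental theorem of calculus: a Lipschitz function vanishing at $0$ is the integral of its derivative, and a locally integrable function is almost everywhere the derivative of its integral.

## 3. Substochastic operators

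We start with the easy direction, where we follow the original argument.

**Lemma 3.1.** *If $T$ is doubly substochastic, then*

$$F_T(x,y):=\int_0^xT\mathbf 1_{[0,y]}(t)\,dt$$

*is a subdistribution function, and $F_T$ determines $T$.*

*Proof.* The function $F_T$ vanishes on both axes. For compact intervals $I,J\subset\mathbb R_+$, (S1) and (S2) give

$$0\le V_{F_T}(I\times J)=\int_IT\mathbf 1_J\,dt\le\min\{|I|,|J|\}.$$

This contains all of Definition 2.1. Indeed, letting both intervals start at $0$ gives $0\le F_T\le\Lambda^+$, and letting one of them start at $0$ gives the Lipschitz bound in the other variable.

Since $T\mathbf 1_{[0,y]}=\partial_1F_T(\cdot,y)$, the function $F_T$ determines $T$ on step functions, and hence on $L^1$ by (S2). By (S3), applied to $f\mathbf 1_{[0,n]}\nearrow f$, it also determines $Tf$ for $0\le f\in L^\infty$. Together, these functions span $X$. ∎

In the other direction, we prescribe the integrals of the operator.

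**Lemma 3.2.** *Let $F$ be a subdistribution function and put $k_x=\partial_2F(x,\cdot)$. For each $f\in X$, there is a unique locally integrable function $T_Ff$ with*

$$\int_0^xT_Ff\,dt=\int_0^\infty k_xf\,dt\qquad\text{for all }x\ge0, \tag{1}$$

*and $T_F$ is doubly substochastic.*

*Proof.* For $a\le b$, the Lipschitz function $F(b,\cdot)-F(a,\cdot)$ starts at $0$, is nondecreasing and is at most $b-a$. As $k_0=0$ and $k_b\le1$, this means that

$$0\le k_a\le k_b\le1\qquad\text{and}\qquad\|k_b-k_a\|_1\le b-a. \tag{2}$$

In particular, $k_x\in L^1\cap L^\infty$, so the right-hand side of (1) is finite. A solution of (1) must be the derivative of that side. It is therefore unique, and depends linearly on $f$ wherever it exists.

Let $f\in L^\infty$. By (2), the right-hand side of (1) vanishes at $x=0$, is Lipschitz in $x$ with constant $\|f\|_\infty$, and is nondecreasing if $f\ge0$. Its derivative thus solves (1), and $T_F$ is a positive contraction on $L^\infty$.

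Now let $0\le f_n\nearrow f$ with $f_n\in L^\infty$ and $f\in X$. Monotone convergence on both sides of (1) gives

$$\int_0^x\sup_nT_Ff_n\,dt=\int_0^\infty k_xf\,dt<\infty .$$

Hence $T_Ff$ exists and equals $\sup_nT_Ff_n$. This proves (S3), where we may assume $f_n\ge0$ after subtracting $f_1$. The choice $f_n=\min\{f,n\}$ shows that $T_Ff$ exists and is nonnegative for all $0\le f\in X$. By linearity, $T_F$ is defined on $X$ and satisfies (S1).

Finally, for $0\le f\in L^1$, letting $x\to\infty$ in (1) and using $k_x\le1$ gives $\|T_Ff\|_1\le\|f\|_1$. Writing $f=f^+-f^-$ extends this to all of $L^1$. So $T_F$ maps $X$ into $X$ and satisfies (S2). ∎

Differentiating (1) gives

$$T_Ff(x)=\partial_x\int_0^\infty\partial_2F(x,t)f(t)\,dt ,$$

so $T_F$ is the operator considered by Siburg and Strothmann. We can now read off their theorem.

**Theorem 3.3.** *The maps $\Phi(T)=F_T$ and $\Psi(F)=T_F$ are mutually inverse bijections between doubly substochastic operators and bivariate subdistribution functions. Moreover, for all subdistribution functions $F$ and $G$:*

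1. *$F$ is homogeneous, that is, a tail dependence function, if and only if $T_F$ is equivariant.*
2. *$F*G$ is a subdistribution function, and $T_{F*G}=T_F\circ T_G$.*

*Proof.* Taking $f=\mathbf 1_{[0,y]}$ in (1) gives $\Phi(T_F)=F$. Since $\Phi$ is injective by Lemma 3.1, it is bijective with inverse $\Psi$.

1. The dilation $D_s$ preserves order, monotone limits and the $L^\infty$-norm, and it multiplies the $L^1$-norm by $s$. Hence $D_s^{-1}T_FD_s$ is doubly substochastic, and
$$\Phi(D_s^{-1}T_FD_s)(x,y)=\int_0^x\bigl(T_F\mathbf 1_{[0,sy]}\bigr)(st)\,dt=\frac{F(sx,sy)}{s}.$$
By injectivity, $D_s^{-1}T_FD_s=T_F$ if and only if $F(sx,sy)=sF(x,y)$ for all $x,y$.

2. Properties (S1)–(S3) are preserved under composition. Taking $f=T_G\mathbf 1_{[0,y]}=\partial_1G(\cdot,y)$ in (1) gives $\Phi(T_F\circ T_G)=F*G$. ∎

## 4. Iterates of the Markov product

By Theorem 3.3, the Markov product is associative with unit $\Lambda^+=\Phi(\mathrm{id})$, and the $n$-fold product $\Lambda^{*n}$ equals $\Phi(T_\Lambda^n)$. A single positive eigenfunction therefore controls all iterates. Let $h(t)=t^{-1/2}$, which belongs to $X$ because it is integrable on $(0,1)$ and bounded on $[1,\infty)$. For a bivariate tail dependence function $\Lambda$, put

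$$\rho=\rho(\Lambda):=\frac12\int_0^\infty\frac{\partial_2\Lambda(1,t)}{\sqrt t}\,dt\ \ge0 .$$

**Lemma 4.1.** *Every bivariate tail dependence function $\Lambda$ satisfies $T_\Lambda h=\rho h$. If $\Lambda\ne\Lambda^+$, then $\rho<1$.*

*Proof.* Let $k_x=\partial_2\Lambda(x,\cdot)$. For $x>0$, homogeneity gives $k_x(t)=k_1(t/x)$, so that

$$\int_0^\infty k_xh\,dt=\sqrt x\int_0^\infty k_1h\,dt=2\rho\sqrt x=\int_0^x\rho h\,dt .$$

By (1), this says that $T_\Lambda h=\rho h$.

The second claim follows by the argument of the bathtub principle (Lieb and Loss, 2001, Theorem 1.14). By (2), the function $u=\mathbf 1_{[0,1]}-k_1$ has nonnegative integral. Like $h-1$, it is nonnegative on $(0,1)$ and nonpositive on $(1,\infty)$. Thus

$$2-2\rho=\int_0^\infty uh\,dt\ \ge\ \int_0^\infty u\,(h-1)\,dt=\int_0^\infty|u|\,|h-1|\,dt .$$

The last integral is positive unless $u=0$. In that case $\Lambda(1,y)=\min\{1,y\}$ for all $y$, and homogeneity gives $\Lambda=\Lambda^+$. ∎

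**Example.** The original proof computes the iterates of $\Lambda_p(x,y)=\min\{x,\,y,\,p(x+y)\}$. For $0<p\le\frac12$ and $q=(1-p)/p$, the function $k_1$ equals $1$ on $(0,1/q)$, equals $p$ on $(1/q,q)$, and vanishes beyond $q$. Hence

$$\rho(\Lambda_p)=(1-p)\,q^{-1/2}+p\,q^{1/2}=2\sqrt{p(1-p)} .$$

The next theorem treats all tail dependence functions directly, without comparison to this family.

**Theorem 4.2.** *Let $\Lambda$ be a bivariate tail dependence function. For all $n\ge1$ and $x,y\ge0$,*

$$0\le\Lambda^{*n}(x,y)\le2\rho^n\sqrt{xy}. \tag{3}$$

*Moreover, uniformly on bounded sets,*

$$\lim_{n\to\infty}\Lambda^{*n}=\lim_{n\to\infty}\frac1n\sum_{\ell=1}^n\Lambda^{*\ell}=\begin{cases}\Lambda^+&\text{if }\Lambda=\Lambda^+,\\[2pt]0&\text{otherwise.}\end{cases}$$

*Proof.* Since $0\le\mathbf 1_{[0,y]}\le\sqrt y\,h$ and $T_\Lambda$ is positive, Lemma 4.1 gives

$$0\le\Lambda^{*n}(x,y)=\int_0^xT_\Lambda^n\mathbf 1_{[0,y]}\,dt\le\rho^n\sqrt y\int_0^xh\,dt=2\rho^n\sqrt{xy}.$$

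If $\Lambda\ne\Lambda^+$, then $\rho<1$, so the iterates tend to $0$ uniformly on bounded sets. If $\Lambda=\Lambda^+$, they all equal $\Lambda^+$. In both cases, the Cesàro means have the same limit. ∎

**Corollary 4.3.** *The only bivariate tail dependence functions with $\Lambda*\Lambda=\Lambda$ are $0$ and $\Lambda^+$.*

*Proof.* Both functions are idempotent, and every idempotent equals the limit of its iterates. ∎

## References

Brown, J.R., 1966. Approximation theorems for Markov operators. *Pacific J. Math.* 16, 13–23.

Darsow, W.F., Nguyen, B., Olsen, E.T., 1992. Copulas and Markov processes. *Illinois J. Math.* 36, 600–642.

Hardy, G.H., Littlewood, J.E., Pólya, G., 1952. *Inequalities*, 2nd ed. Cambridge University Press.

Hu, S., Peng, Z., Segers, J., 2022. Modelling multivariate extreme value distributions via Markov trees. arXiv:2208.02627.

Janßen, A., Segers, J., 2014. Markov tail chains. *J. Appl. Probab.* 51, 1133–1153.

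Jaworski, P., 2006. On uniform tail expansions of multivariate copulas and wide convergence of measures. *Appl. Math. (Warsaw)* 33, 159–184.

Lieb, E.H., Loss, M., 2001. *Analysis*, 2nd ed. American Mathematical Society.

Olsen, E.T., Darsow, W.F., Nguyen, B., 1996. Copulas and Markov operators. In: *Distributions with Fixed Marginals and Related Topics*. IMS Lecture Notes Monogr. Ser. 28, 244–259.

Ryff, J.V., 1963. On the representation of doubly stochastic operators. *Pacific J. Math.* 13, 1379–1386.

Schur, I., 1911. Bemerkungen zur Theorie der beschränkten Bilinearformen mit unendlich vielen Veränderlichen. *J. Reine Angew. Math.* 140, 1–28.

Siburg, K.F., Strothmann, C., 2021. A Markov product for tail dependence functions. *J. Math. Anal. Appl.* 498, 124942. arXiv:2003.09636.
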